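# Influence Attribution Without Randomness: Bounded Independence Suffices for Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley values divide the expected spread of a campaign among its seed nodes. Under the independent cascade model they are #P-hard to compute from the second step onward, and the published approximation algorithms for general networks rely on random sampling. We remove the randomness, in quasi-polynomial time, for every directed network and every termination rule. The price is an arbitrarily small common shift of the edge probabilities.

The result follows from a general theorem: *up to such a shift, polylogarithmic independence fools every monotone circuit of polynomial size and polylogarithmic depth.* We show that the resulting attribution error is bounded by an increment of the potential of the game, which gives the algorithm a certificate of its own accuracy. The same theorem gives deterministic algorithms, again up to a shift, for influence maximization and for relative approximation of two-terminal reliability.

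## 1 Introduction

An advertiser who hires several influencers must decide how to pay them before the campaign runs. Shen, Gilad and Roy [25] proposed paying each seed its Shapley value in the game of expected spread. They computed these values exactly for cascades of one step, proved #P-hardness for two or more steps, and gave sampling algorithms for the hard cases.

Sampling has been the general-purpose tool for influence estimation since Kempe, Kleinberg and Tardos [19]. It is an awkward basis for payments. A sampled answer carries no proof of its accuracy, and whoever draws the sample can draw again. This raises the question: **can influence be attributed on an arbitrary network, with a guarantee, without random sampling?**

**Error model.** We answer in the sense of backward error analysis, by computing nearly the right answer for nearly the given input. A *shift* by $\theta$ multiplies the odds $p_e/(1-p_e)$ of every edge by $e^\theta$. For example, a shift of $0.01$ moves $0.5$ to about $0.5025$, moves $0.01$ to about $0.0101$, and fixes $0$ and $1$.

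**Our contributions.** Table 1 lists the algorithms.

- We prove that $O\big((d/\gamma)^2\log m\,\log(s/\eta)\big)$-wise independence fools monotone circuits with $m$ inputs, size $s$ and depth $d$, up to a shift $\gamma$ and an error $\eta$. The dependence on depth is polynomial, so the theorem covers reachability **(Section 4)**.
- We derandomize the live-edge estimator of [25]. One explicit sample space serves every network of a given size, every seed set and every horizon **(Section 5)**.
- We derandomize seed selection and the estimation of exponentially small activation probabilities **(Section 6)**.

**Table 1.** Deterministic algorithms on $n$ nodes. Subscripts denote shifts.

| Task | Guarantee | Logarithm of running time |
|---|---|---|
| All Shapley values | total error at most $\varepsilon U_\theta(T)$, at a reported $\theta\in[-\gamma,\gamma]$ | $O((\gamma\varepsilon)^{-2}\log^9(n/\varepsilon))$ |
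| Seed selection | spread at least $(1-1/e-\varepsilon)\,\mathrm{OPT}_{-\gamma}$ | $O(\gamma^{-2}\log^5(n/\varepsilon))$ |
| Two-terminal reliability | value in $[(1-\varepsilon)\mathrm{Rel}_{-\gamma},\ \mathrm{Rel}_0]$ | $O(\gamma^{-4}\log^7(n/(\varepsilon p_{\min})))$ |

These results have three limits. If the given network lies inside a sharp phase transition, we do not guarantee accuracy at $\theta=0$ itself. The attribution bound controls the total misallocated payment, and not each seed's relative error. The running times are of theoretical interest, and we report no experiments.

## 2 Related Work

**Influence estimation and attribution.** Exact influence computation is #P-hard [10]. Reverse reachable sets give randomized algorithms for seed selection [6], Shapley centrality [9] and attribution [25]. Feng, Fu and Guo [11] recently gave a fully polynomial randomized approximation scheme for two-terminal reliability. Deterministic methods give bounds with no worst-case accuracy guarantee [1, 20], or need structure such as bounded pathwidth [21]. We know of no earlier deterministic quasi-polynomial algorithm for general networks and unbounded horizons, with or without a shift.

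**Bounded independence.** Polylogarithmic independence fools DNF formulas [3, 23] and constant-depth circuits [8]. Those bounds grow at least exponentially with depth and say nothing about reachability. Benjamini, Gurel-Gurevich and Peled [4] studied percolation under $k$-wise independence and showed that no constant $k$ suffices. Without a shift, fooling monotone circuits to small error is essentially as hard as fooling general circuits [17].

**Borrowed ideas.** Splitting an OR by its first true input, and passing from an approximator $Y$ to $1-(1-Y)^2$, come from [3, 8, 23]. Damping high degrees by noise is central to [12, 14]. Slightly raising edge probabilities is the sprinkling method [2], and Rossman [24] applied increasing sequences of noise to monotone formulas. Our descent from the output to the inputs resembles a Karchmer–Wigderson game [18]. The new step is to give successive levels of the circuit adjacent sprinkling windows, which turns every wire into a polynomial identity.

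## 3 Preliminaries

### 3.1 Network, Labels and Shifts

A network is a directed graph $G=(V,E)$ with $n\ge2$ nodes, $m\le n^2$ edges and probabilities $p_e\in(0,1]$. In the independent cascade model each edge is *live* independently with probability $p_e$. A node is active by step $K$ if a live path of at most $K$ edges leads to it from a seed [19]. Complete termination is the case $K=n$.

The shifted probabilities are
$$\pi_e(\theta)=\frac{p_ee^\theta}{1-p_e+p_ee^\theta}.$$
Given *labels* $u\in[0,1)^E$, define the live-edge graph $x^\theta\in\{0,1\}^E$ by $x^\theta_e=\mathbf 1[u_e<\pi_e(\theta)]$. It grows with $\theta$.

Let $\mathcal U$ be the distribution of independent uniform labels. A distribution of labels is *$k$-uniform* if any $k$ labels are independent and uniform. A function of $u$ has *degree at most $k$* if it is a sum of bounded functions of at most $k$ labels each. Such a function has the same expectation under all $k$-uniform distributions.

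### 3.2 Shapley Values and the Potential

Fix the seed set $T$ and the horizon $K\ge1$. Following [25], the value $U_\theta(S)$ of $S\subseteq T$ is the expected number of non-seeds that $S$ activates after the other seeds are deleted.

Remove all edges entering $T$. For a non-seed $v$, let $B_v^\theta$ be the set of seeds that reach $v$ within $K$ steps in $x^\theta$. The credit-splitting identity of [25] reads
$$\mathrm{Shap}_\theta(t)=\sum_{v\notin T}\mathbb E_{\mathcal U}\left[\frac{\mathbf 1[t\in B_v^\theta]}{|B_v^\theta|}\right],\tag{1}$$
with $0/0=0$. It holds because each member of $B_v^\theta$ is equally likely to come first in a random order of $T$. The values sum to $U_\theta(T)$.

Let $H_j$ be the $j$-th harmonic number, with $H_0=0$. The Hart–Mas-Colell potential [16] of this game is
$$\Psi(\theta)=\sum_{v\notin T}\mathbb E_{\mathcal U}\big[H_{|B_v^\theta|}\big].$$
It is nondecreasing in $\theta$, and $\Psi(\theta)\le H_nU_\theta(T)$.

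### 3.3 Cascades as Monotone Circuits

A *monotone circuit* has AND and OR gates of arbitrary fan-in. Gates with no inputs serve as constants. Its size is its number of wires.

A path of length at most $j$ is the concatenation of paths of lengths at most $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. Likewise, at least $j$ bits of a list are true exactly when, for some $i$, at least $i$ are true in its first half and at least $j-i$ in its second. Hence the events $t\in B_v$, $S\cap B_v\ne\emptyset$ and $|B_v|>j$ have monotone circuits of size $n^{O(1)}$ and depth $O(\log n)$. We call circuits within these fixed bounds *cascade circuits*.

## 4 Monotone Circuits: Bounded Independence Suffices

Formula (1) rewards a seed when it reaches a node and few others do. We therefore need to handle an increasing event and a decreasing event together. For monotone $f$ and $g$, write
$$\mathcal E(a,b)=\{f(x^a)=1\text{ and }g(x^b)=0\}.$$

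**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $f$ and $g$ have monotone circuits of size at most $s$ and depth at most $d$, where $s\ge d\ge1$. Let $\gamma,\eta\in(0,1]$, and let $\mathcal D$ be $k$-uniform with*
$$k\ge C\,(d/\gamma)^2\log(2m)\log(2s/\eta).$$
*Then for all edge probabilities and all real $a,b$,*
$$\begin{aligned}\Pr_{\mathcal D}[\mathcal E(a-\gamma,b+\gamma)]&\le\Pr_{\mathcal U}[\mathcal E(a,b)]+\eta,\\ \Pr_{\mathcal U}[\mathcal E(a-\gamma,b+\gamma)]&\le\Pr_{\mathcal D}[\mathcal E(a,b)]+\eta.\end{aligned}\tag{2}$$

Any $k$-wise independent bits with marginals $p_e$ extend to $k$-uniform labels. Taking $g=0$ shows that $f$ accepts such bits with probability between $\Pr_{\mathcal U}[f(x^{-\gamma})=1]-\eta$ and $\Pr_{\mathcal U}[f(x^{\gamma})=1]+\eta$.

We describe the main steps here. Appendix A has the full proof.

**Smoothing inside a window.** For a window $[\alpha,\beta]$, average a gate over a random graph lying between $x^\alpha$ and $x^\beta$. The average is exactly $1$ if the gate is true at $\alpha$, and exactly $0$ if it is false at $\beta$. It is also close to a function of low degree, however complicated the gate is.

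**Wires become identities.** If the average of an AND gate is nonzero in one window, each of its inputs has average exactly $1$ in the next window up. So a product of two smoothed functions vanishes identically. An OR gate is a sum of terms that behave in the same way.

**Identities survive bounded independence.** After truncation to low degree, these products have tiny mean square under $\mathcal U$, and therefore under $\mathcal D$. For most labels drawn from $\mathcal D$, a non-negligible value at the output can then be followed down the wires to live edges that make the circuit true.

**The shift is necessary.** Let $p_e=1/2$ and $f(x)=\mathbf 1[|x|\ge j]$, with $j$ an odd integer nearest to $m/2$. A uniform string of even weight is $(m-1)$-wise independent. It lowers the acceptance probability by $2^{-m}\binom{m-1}{j-1}=\Theta(m^{-1/2})$, whereas a shift of $\gamma$ changes it by $O(\gamma\sqrt m)$. So for a small constant $c$, taking $\gamma=c/m$ and $\eta=c/\sqrt m$ forces $k\ge m=c/\gamma$.

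A *$(\gamma,\eta)$-family* is a finite list of label vectors whose uniform distribution satisfies (2) for all cascade circuits, all edge probabilities and all $a,b$.

**Corollary 2.** *A $(\gamma,\eta)$-family depending only on $n,m,\gamma,\eta$ can be listed deterministically in time $\exp\big(O(\gamma^{-2}\log^3n\,\log^2(n/\eta))\big)$.*

*Proof.* Take $k$ from Theorem 1 with error $\eta/2$, and let $M$ be the least power of two with $M\ge4m/\eta$. Evaluate each polynomial of degree less than $k$ over $\mathbb F_M$ at $m$ distinct points. Identify the field with $\{0,1/M,\dots,(M-1)/M\}$. This gives $M^k$ label vectors.

Adding independent uniform numbers from $[0,1/M)$ to the labels makes their distribution $k$-uniform. For any two fixed shifts, this addition changes the two live-edge graphs with total probability at most $2m/M\le\eta/2$. ∎

## 5 Deterministic Attribution

A hat denotes a quantity computed with a family in place of $\mathcal U$. Thus $\widehat{\mathrm{Shap}}_\theta$ is the live-edge estimator of [25] run on a fixed list of graphs. Its error is governed by the potential.

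**Proposition 3.** *For every $(\gamma,\eta)$-family and every $\theta$,*
$$\sum_{t\in T}\big|\widehat{\mathrm{Shap}}_\theta(t)-\mathrm{Shap}_\theta(t)\big|\le2\big(\Psi(\theta+\gamma)-\Psi(\theta-\gamma)\big)+3n^2\eta.$$
*The same inequality holds with $\widehat\Psi$ in place of $\Psi$.*

At $\theta=0$, the first form gives accuracy on the *unshifted* network whenever its potential is insensitive to small shifts. The second form is a certificate, because its right-hand side is computed from the family alone.

**Theorem 4.** *Let $\gamma,\varepsilon\in(0,1/2]$. For every network, seed set and horizon, including complete termination, a deterministic algorithm running in time $\exp\big(O((\gamma\varepsilon)^{-2}\log^9(n/\varepsilon))\big)$ outputs a shift $\theta\in[-\gamma,\gamma]$ and payments $\phi_\theta(t)$ such that*
$$\sum_{t\in T}\big|\phi_\theta(t)-\mathrm{Shap}_\theta(t)\big|\le\varepsilon\,U_\theta(T).\tag{3}$$
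*Moreover, the same estimator $\phi_\theta$ satisfies (3) at every $\theta\in[-1,1]$ outside a set of measure at most $2\gamma$.*

**Algorithm overview.** Divide $[-\gamma,\gamma]$ into $O(\varepsilon^{-1}\log^2(n/\varepsilon))$ equal intervals. Evaluate $\widehat\Psi$ at their endpoints, and choose the interval on which it grows by the smallest factor. Return the live-edge estimate at the midpoint. The potential can grow only by a polynomial factor overall, so it is nearly constant on the chosen interval. Appendix B gives the details, including a rescaling step for very weak seeds.

Our algorithms evaluate only integer multiples of one step size $\sigma$. By shrinking $\gamma$ by at most a factor of two, we may take $e^\sigma=1+1/j$ for an integer $j$. All comparisons with labels are then rational.

## 6 Seed Selection and Rare Activations

In this section the edges entering seeds are kept, and spread counts the seeds themselves, as in [19]. Let $\mathrm{OPT}_\theta$ be the largest spread at shift $\theta$ of a seed set of a given positive size.

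**Corollary 5.** *For every horizon and $\gamma,\varepsilon\in(0,1/2]$, a seed set of that size with unshifted spread at least $(1-1/e-\varepsilon)\mathrm{OPT}_{-\gamma}$ can be found deterministically in time $\exp\big(O(\gamma^{-2}\log^5(n/\varepsilon))\big)$.*

*Proof.* Use a $(\gamma/2,\varepsilon/(2n))$-family at shift $-\gamma/2$. By (2), the estimated spread of every set is at most its unshifted spread plus $\varepsilon/2$, and at least its spread at $-\gamma$ minus $\varepsilon/2$. The estimate is an explicit coverage function, so greedy selection attains $1-1/e$ of its maximum [22]. Finally, $\mathrm{OPT}_{-\gamma}\ge1$. ∎

The additive error in Theorem 1 hides very small probabilities, but these can be recovered. Let $\mathrm{Rel}_\theta(v,v')$ be the probability that $v$ reaches $v'$ at shift $\theta$, and let $p_{\min}=\min_ep_e$.

**Theorem 6.** *Let $\gamma,\varepsilon\in(0,1/2]$. Given nodes $v_0$ and $v_*$, a deterministic algorithm running in time $\exp\big(O(\gamma^{-4}\log^7(n/(\varepsilon p_{\min})))\big)$ outputs $X$ with*
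$$(1-\varepsilon)\,\mathrm{Rel}_{-\gamma}(v_0,v_*)\le X\le\mathrm{Rel}_0(v_0,v_*).$$

The algorithm chains together connections of quasi-polynomially small probability. Each link loses a polynomial factor, and the shift pays for these losses. Appendix C has the proof.

## 7 Conclusion

Up to an arbitrarily small shift, independent cascades on any network can be simulated with polylogarithmic independence. This gives deterministic quasi-polynomial algorithms for attribution, seed selection and two-terminal reliability. It remains open whether polynomial time is possible. It is also open whether the shift can be removed for cascades, which would require using more about them than monotonicity and small depth.

## A Details From Section 4

All $L_2$ norms are taken under $\mathcal U$. Edges with $p_e=1$ are always live, and we treat them as constants.

### A.1 Smoothing and Truncation

Let $I=[\alpha,\beta]$ be a window of width $w\in(0,1]$. Given $u$, draw $z$ uniformly from $\{z\in\{0,1\}^E:x^\alpha\le z\le x^\beta\}$. For $h:\{0,1\}^E\to[0,1]$, define
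$$(A_Ih)(u)=\mathbb E[h(z)\mid u].$$
Fix $\delta\in(0,1/2]$ and set
$$r=\lceil16w^{-1}\ln(1/\delta)\rceil,\qquad W=(2m+1)^r,\qquad R=\lceil16w^{-1}\ln(W/\delta)\rceil.$$

**Lemma 7.** *There are linear maps $P_I$ and $Q_I$, producing functions of degree at most $r$ and $R$ respectively, that agree with $A_I$ on constants and on single variables. For every $h$ with values in $[0,1]$,*
$$\|P_Ih-A_Ih\|_2\le\delta,\qquad\|Q_Ih-A_Ih\|_2\le\delta/W,\qquad\|P_Ih\|_2,\ \|Q_Ih\|_2\le1.$$
*For two such functions $h,h'$ and two windows $I,J$ of width $w$,*
$$\|P_Ih\cdot Q_Jh'-A_Ih\cdot A_Jh'\|_2\le2\delta.\tag{4}$$

*Proof.* Under $\mathcal U$ the bits $z_e$ are independent, and the mean of $z_e$ lies between $\pi_e(\alpha)$ and $\pi_e(\beta)$. Hence $\operatorname{Var}z_e\le\pi_e(\beta)(1-\pi_e(\alpha))$. By the definition of a shift,
$$\mathbb E\operatorname{Var}(z_e\mid u_e)=\frac{\pi_e(\beta)-\pi_e(\alpha)}4=\frac{1-e^{-w}}4\,\pi_e(\beta)(1-\pi_e(\alpha))\ge\frac w8\operatorname{Var}z_e.$$
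Let $\chi_e$ be $z_e$ normalized to mean $0$ and variance $1$, and let $\xi_e=\mathbb E[\chi_e\mid u_e]$. Then $\mathbb E\xi_e=0$, and the law of total variance gives $\mathbb E\xi_e^2\le1-w/8$.

Expand $h=\sum_Sc_S\prod_{e\in S}\chi_e$, where $\sum_Sc_S^2\le1$. The $z_e$ are independent given $u$, so for every $u$,
$$A_Ih=\sum_Sc_S\prod_{e\in S}\xi_e.$$
Let $P_Ih$ keep the terms with $|S|\le r$, and let $Q_Ih$ keep those with $|S|\le R$. The terms are orthogonal, and those with $|S|>j$ have total squared norm at most $e^{-wj/8}$. This proves the first four bounds.

The term indexed by $S$ equals $\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[A_Ih\mid u_{S'}]$, so its absolute value is at most $2^{|S|}$. Therefore $\|P_Ih\|_\infty\le\sum_{j\le r}(2m)^j\le W$. The difference in (4) equals
$$(P_Ih-A_Ih)\,A_Jh'+P_Ih\,(Q_Jh'-A_Jh'),$$
and each summand has norm at most $\delta$. ∎

### A.2 Descending Through the Circuit

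**Lemma 8.** *Let $f$ have a monotone circuit of size at most $s$ and depth at most $d$. Let $\mathcal D$ be $2(r+R)$-uniform and let $\tau\in(0,1/2]$. With probability at least $1-256\,ds^3\delta^2/\tau^2$ under $\mathcal D$, both of the following hold:*

1. *if $f(x^{\beta+dw})=0$, then $|P_If|<\tau$;*
2. *if $f(x^{\alpha-dw})=1$, then $|1-P_If|<\tau$.*

*Proof.* We first prove statement 1. Let $I_j=[\alpha+jw,\beta+jw]$ for $0\le j\le d$.

Consider a gate $q$ with inputs $q_1,q_2,\dots$. Attach a Boolean function $h_i\le q_i$ to its $i$-th wire:

- If $q$ is an AND, let $h_i=q$.
- If $q$ is an OR, let $h_i=q_i\prod_{i'<i}(1-q_{i'})$, so that $q=\sum_ih_i$.

For every $j<d$,
$$A_{I_j}h_i\cdot A_{I_{j+1}}(1-q_i)=0\quad\text{identically}.\tag{5}$$
Indeed, if the first factor is nonzero, then $q_i(z)=1$ for some $z\le x^{\beta+jw}$. By monotonicity, $q_i$ is true on every graph containing $x^{\beta+jw}$. Since $\beta+jw$ is the left endpoint of $I_{j+1}$, the second factor is zero.

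By (5) and Lemma 7, each of the functions
$$P_{I_j}h_i\cdot(1-Q_{I_{j+1}}q_i)\qquad\text{and}\qquad Q_{I_{j+1}}q_i-P_{I_{j+1}}q_i\tag{6}$$
has mean square at most $4\delta^2$ under $\mathcal U$. Their squares have degree at most $2(r+R)$, so the same holds under $\mathcal D$. There are at most $2ds$ such functions. By Markov's inequality, all of them are at most $\tau/(4s)$ in absolute value, except with probability $128\,ds^3\delta^2/\tau^2$. Fix labels for which this happens.

Call a gate or variable $q$ *asserted at level $j$* if $|P_{I_j}q|\ge\tau$. We claim that if $q$ has depth at most $d-j$ and is asserted at level $j$, then $q(x^{\beta+dw})=1$. We use induction on its depth.

If $q$ is a variable $x_e$, then $P_{I_j}q=A_{I_j}q$. This is nonzero only if $e$ is live at shift $\beta+jw$, so the claim holds.

Now let $q$ be a gate, so that $j<d$. If $q$ is an AND, then $|P_{I_j}h_i|\ge\tau/s$ for every $i$. If $q$ is an OR, linearity gives this inequality for some $i$. For any such $i$, the bounds on (6) give
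$$|1-Q_{I_{j+1}}q_i|\le\tfrac14\qquad\text{and hence}\qquad P_{I_{j+1}}q_i\ge\tfrac12\ge\tau.$$
So $q_i$ is asserted at level $j+1$, and by induction it is true on $x^{\beta+dw}$. This applies to all inputs of an AND and to some input of an OR, which proves the claim. Statement 1 is its contrapositive for $q=f$ and $j=0$.

For statement 2, negate every gate and variable. By De Morgan's laws this gives an AND/OR circuit for $1-f$ in which every gate is a decreasing function of $x$. Repeat the argument with $I_j=[\alpha-jw,\beta-jw]$. Identity (5) holds because a decreasing gate that is true on some $z\ge x^{\alpha-jw}$ is true on every subgraph of $x^{\alpha-jw}$. An asserted negated variable is an edge that is not live at shift $\alpha-dw$. So $|P_I(1-f)|\ge\tau$ implies $f(x^{\alpha-dw})=0$, with the same failure probability. ∎

### A.3 Completing the Proof of Theorem 1

Set
$$w=\frac\gamma{2d+1},\qquad\tau=\Big(\frac\eta{20}\Big)^2,\qquad\delta=\sqrt{\frac{\tau^3}{256\,ds^3}}.$$
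Then $2(r+R)=O(w^{-2}\log(2m)\log(1/\delta))$, which is at most $k$ if $C$ is large enough.

Let $I$ and $J$ be the windows of width $w$ centered in $[a-\gamma,a]$ and $[b,b+\gamma]$. Define
$$y=A_If\cdot A_J(1-g),\qquad Y=P_If\cdot Q_J(1-g).$$
The function $y$ takes values in $[0,1]$. It equals $1$ on $\mathcal E(a-\gamma,b+\gamma)$ and $0$ outside $\mathcal E(a,b)$. By (4), $\|Y-y\|_2\le2\delta$. The first two moments of $Y$ are the same under $\mathcal D$ and $\mathcal U$.

Call the labels *good* if they meet the following five conditions:

- the conclusion of Lemma 8 holds for $(f,I)$, and it holds for $(g,J)$;
- $|Q_Jg-P_Jg|\le\tau$;
- $|P_If|\le\tau^{-1/2}$, and $|Q_J(1-g)|\le\tau^{-1/2}$.

Each condition fails with probability at most $\tau$ under $\mathcal D$. For the last three this follows from Lemma 7 and Markov's inequality applied to the square.

For good labels in $\mathcal E(a-\gamma,b+\gamma)$, we have $Y\ge(1-\tau)(1-2\tau)$, so $Y^2\ge1-6\tau$. Therefore
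$$\Pr_{\mathcal D}[\mathcal E(a-\gamma,b+\gamma)]\le\mathbb EY^2+11\tau\le\|y\|_2^2+8\delta+11\tau\le\Pr_{\mathcal U}[\mathcal E(a,b)]+\eta.$$

For good labels outside $\mathcal E(a,b)$, one factor of $Y$ has absolute value at most $2\tau$, so $|Y|\le2\sqrt\tau$. Since $1-(1-Y)^2\le\min(1,2|Y|)$,
$$\mathbb E[1-(1-Y)^2]\le\Pr_{\mathcal D}[\mathcal E(a,b)]+4\sqrt\tau+5\tau.$$
Evaluating the same expectation under $\mathcal U$ gives
$$\mathbb E[1-(1-Y)^2]\ge1-\|1-y\|_2^2-8\delta\ge\Pr_{\mathcal U}[\mathcal E(a-\gamma,b+\gamma)]-8\delta.$$
As $4\sqrt\tau+5\tau+8\delta\le\eta$, the second inequality in (2) follows. ∎

## B Details From Section 5

### B.1 Proof of Proposition 3

For $a\le b$, define
$$\Phi_t(a,b)=\sum_{v\notin T}\mathbb E_{\mathcal U}\left[\frac{\mathbf 1[t\in B_v^a]}{|B_v^b|}\right].$$
Let $c_j=\frac1j-\frac1{j+1}$ for $1\le j<|T|$, and $c_{|T|}=1/|T|$. These weights are nonnegative and sum to one, and
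$$\Phi_t(a,b)=\sum_{v\notin T}\sum_jc_j\Pr_{\mathcal U}\big[t\in B_v^a,\ |B_v^b|\le j\big].$$
Each event here has the form $\mathcal E(a,b)$ for cascade circuits.

Put $\ell_t=\Phi_t(\theta-\gamma,\theta+\gamma)-n\eta$. Monotonicity gives $\mathrm{Shap}_\theta(t)\ge\ell_t$, and (2) gives $\widehat{\mathrm{Shap}}_\theta(t)\ge\ell_t$. The true values sum to at most $U_{\theta+\gamma}(T)$. By (2), the estimates sum to at most $U_{\theta+\gamma}(T)+n\eta$. The triangle inequality through the vector $(\ell_t)$ therefore bounds the total error by
$$2\Big(U_{\theta+\gamma}(T)-\sum_t\Phi_t(\theta-\gamma,\theta+\gamma)\Big)+3n^2\eta.$$

Fix a node $v$ and the labels, and write $i=|B_v^{\theta-\gamma}|$ and $j=|B_v^{\theta+\gamma}|$. Their contribution to the expression in parentheses is $0$ if $j=0$, and otherwise is $(j-i)/j\le H_j-H_i$. Summing over $v$ and averaging proves the bound with $\Psi$.

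The pair of inequalities (2) is symmetric in the two distributions. Exchanging their roles proves the bound with $\widehat\Psi$. ∎

### B.2 Proof of Theorem 4

**Step 1: Very weak seeds.** Let $\rho$ be the sum of $p_e$ over the edges from seeds to non-seeds. If $\rho=0$, all values vanish. Let $N_\theta(v)$ be the expected number of non-seeds within $K-1$ live steps of a non-seed $v$, including $v$. For $|\theta|\le1$ and small $\rho$,
$$\mathrm{Shap}_\theta(t)=(1\pm O(\rho))\sum_{(t,v)\in E}p_{tv}\,e^\theta N_\theta(v).$$
The upper bound is a union bound over the first edge of a path. The lower bound counts only outcomes in which exactly one seed edge is live.

Let $\rho_0$ be a sufficiently small constant multiple of $\varepsilon$. If $\rho<\rho_0$, multiply the seed-edge probabilities by $\rho_0/\rho$, solve that instance with accuracy $\varepsilon/3$, and divide the payments by $\rho_0/\rho$. By the last display, this proves (3) for the original instance.

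We may therefore assume $\rho\ge\rho_0$ and take $\phi_\theta=\widehat{\mathrm{Shap}}_\theta$. Some seed edge has probability at least $\rho_0/n^2$, so
$$U_\theta(T)\ge\mu:=\rho_0/(3n^2)\qquad\text{for }|\theta|\le1.$$

**Step 2: Slow growth implies accuracy.** Set
$$\Lambda=\ln(1+nH_n/\mu),\qquad N=\lceil24H_n\Lambda/\varepsilon\rceil,\qquad\sigma=\gamma/N,\qquad\eta=\varepsilon\mu/(6n^2),$$
and use a $(\sigma,\eta)$-family. Let $Z$ be either $\Psi+\mu$ or $\widehat\Psi+\mu$. In both cases $\ln Z$ is nondecreasing and grows by at most $\Lambda$ over the whole real line.

Suppose that $|\theta|\le1$ and
$$\ln Z(\theta+\sigma)-\ln Z(\theta-\sigma)\le\Lambda/N.\tag{7}$$
By monotonicity in the first case and by (2) in the second,
$$Z(\theta-\sigma)\le H_n\big(U_\theta(T)+n\eta\big)+\mu\le3H_nU_\theta(T).$$
Since $e^{\Lambda/N}-1\le2\Lambda/N$, we get $Z(\theta+\sigma)-Z(\theta-\sigma)\le\varepsilon U_\theta(T)/4$. Proposition 3 bounds the error by $\varepsilon U_\theta(T)/2+\varepsilon\mu/2$, which proves (3).

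**Step 3: Finding the shift.** Partition $[-\gamma,\gamma]$ into $N$ intervals of length $2\sigma$, and take $Z=\widehat\Psi+\mu$. The midpoint of the interval on which $Z$ grows by the smallest factor satisfies (7). The algorithm outputs this midpoint. Since $N=O(\varepsilon^{-1}\log^2(n/\varepsilon))$ and $\log(1/\eta)=O(\log(n/\varepsilon))$, Corollary 2 gives the running time.

**Step 4: Almost all shifts.** The integral of the left side of (7) over all real $\theta$ is at most $2\sigma\Lambda$. So (7) fails on a set of measure at most $2\sigma N=2\gamma$. ∎

## C Details From Section 6

We prove Theorem 6 using three standard facts about independent edges.

- *Harris's inequality* [15]: two increasing events are positively correlated.
- *The van den Berg–Kesten inequality* [5]: the probability that two increasing events hold on disjoint sets of live edges is at most the product of their probabilities.
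- *Subadditivity of entropy* [7, Chapter 4], applied to an indicator: an increasing event of probability $F$ satisfies $F\ln(1/F)\le\sum_e\pi_e\ln(1/\pi_e)\Pr[e\text{ is pivotal}]$.

We may assume that $G$ has a path from $v_0$ to $v_*$. Set
$$L=2+\ln(1/p_{\min}),\qquad\Lambda=\ln n+\frac{2L\ln(2n)}\gamma,\qquad\eta=\frac\varepsilon2\,e^{-\Lambda-L},$$
and abbreviate $F=\mathrm{Rel}_{-\gamma/2}$.

**Step 1: The algorithm.** Take a $(\gamma/4,\eta)$-family. For every pair of nodes, compute
$$q(v,v')=\max\big(0,\ \widehat{\mathrm{Rel}}_{-\gamma/4}(v,v')-\eta\big).$$
By (2), $F-2\eta\le q\le\mathrm{Rel}_0$. Output the largest product $X$ of $q$-values along a sequence of nodes from $v_0$ to $v_*$, found by a shortest-path computation. Harris's inequality gives $X\le\mathrm{Rel}_0(v_0,v_*)$. Corollary 2 gives the running time.

**Step 2: A good sequence exists.** We follow Hammersley's decomposition [13]. Suppose $F(v_i,v_*)<e^{-\Lambda}$. On a live simple path from $v_i$ to $v_*$, take the first node $v$ with $F(v_i,v)<e^{-\Lambda}$. Every edge has probability at least $e^{-L}$ at this shift. Harris's inequality, applied to the predecessor of $v$ and the edge into $v$, gives
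$$e^{-\Lambda-L}\le F(v_i,v)<e^{-\Lambda}.\tag{8}$$
The two parts of the path use disjoint edges. By the van den Berg–Kesten inequality and a union bound, some node $v_{i+1}$ satisfying (8) has
$$F(v_i,v_*)\le n\,F(v_i,v_{i+1})\,F(v_{i+1},v_*).$$

Repeat this until $F(v_j,v_*)\ge e^{-\Lambda}$. Write $D=\ln(1/F(v_0,v_*))$. After $j$ steps we have $e^{-D}\le(ne^{-\Lambda})^j$, so the process stops with $j\ln(2n)\le\gamma D/(2L)$.

Each of the $j+1$ links of the sequence $v_0,\dots,v_j,v_*$ has $F\ge e^{-\Lambda-L}$, and hence $q\ge(1-\varepsilon)F$. Therefore
$$X\ge(1-\varepsilon)^{j+1}n^{-j}e^{-D}\ge(1-\varepsilon)\exp\Big(-\Big(1+\frac\gamma{2L}\Big)D\Big).\tag{9}$$

**Step 3: The shift absorbs the loss.** For $\theta\ge-1$ we have $\pi_e(\theta)\ge p_{\min}/e$. Since $\pi\ln(1/\pi)\le1-\pi$,
$$\ln(1/\pi_e)\le(1-\pi_e)\big(1+\ln(1/\pi_e)\big)\le L(1-\pi_e).$$
Write $\mathrm{Rel}_\theta$ for $\mathrm{Rel}_\theta(v_0,v_*)$. Differentiating and applying the entropy inequality gives
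$$\frac{d}{d\theta}\mathrm{Rel}_\theta=\sum_e\pi_e(1-\pi_e)\Pr[e\text{ is pivotal}]\ge\frac1L\,\mathrm{Rel}_\theta\ln\frac1{\mathrm{Rel}_\theta}.$$
So $\ln(1/\mathrm{Rel}_\theta)$ decays exponentially in $\theta$, at rate at least $1/L$. Integrating from $-\gamma$ to $-\gamma/2$ yields
$$\ln(1/\mathrm{Rel}_{-\gamma})\ge e^{\gamma/(2L)}D\ge\Big(1+\frac\gamma{2L}\Big)D.$$
Together with (9), this gives $X\ge(1-\varepsilon)\,\mathrm{Rel}_{-\gamma}$. ∎
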